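# A Short Convergence Proof for Distributed SP-ADMM in Joint Cooperative and Non-Cooperative Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Shen, Liu and Varshney locate sensors and passive targets together by a scaled proximal ADMM (SP-ADMM-JCNL). Their main theorem states that, for any penalty $c>0$ and any proximal parameter $\rho$ above an explicit threshold, the iterates have finite length and converge to a Karush–Kuhn–Tucker (KKT) point, with an $O(1/T)$ rate for the optimality gap. We give a short proof of all these conclusions. Descent follows by testing one linear equation against two vectors. A Schur complement then reduces the convergence question to a quadratic polynomial on a compact set, so that no boundedness lemma, cluster set, spectral analysis or Lyapunov equation is needed. We also show that the threshold originally stated is too small on long cycles, where the algorithm can fail to converge. Our threshold is in closed form, and is optimal on cycles within a factor of two as $c\to0$. It recovers the original statement, with its own constants, under a connectivity condition that is sharp up to a numerical constant.

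## 1 Introduction

A wireless sensor network often has to estimate the positions of its own sensors (cooperative localization) and those of targets that do not communicate (non-cooperative localization). With range measurements, both tasks lead to a non-convex and non-smooth least-squares problem.

Gur, Sabach and Shtern [4] smooth the cooperative problem by writing each norm as a maximum over a unit ball. Zhang, Wang, Yin and Shen [3] combine this device with a scaled proximal ADMM whose updates are local and in closed form. Zhu, Shen, Liu and Varshney [1] extend the method to passive targets. General results on non-convex ADMM, such as [5, 6], require a large penalty $c$. Here $c$ is arbitrary, and only $\rho$ has to be large.

We know of two convergence analyses for the joint problem. The one in [1] proceeds through a long chain of descent, boundedness, subgradient and limit-set lemmas. The authors' revision [2] is much shorter, and is the closest work to ours. It shows that the iteration with frozen ball variables has spectral radius below one. It then solves a discrete Lyapunov equation, uses the solution to control a tracking error, and applies the Kurdyka–Łojasiewicz inequality on the cluster set. The conditions of [1] are replaced there by a threshold defined through that Lyapunov equation. Table 1 compares these arguments with the present one.

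**Table 1.** Comparison of the convergence analyses.

| Aspect | [1] | [2] | This paper |
|---|---|---|---|
| Spectral analysis and Lyapunov equation | No | Yes | No |
| Boundedness proved before convergence | Yes | Yes | No |
| Anchors used to bound the iterates | Yes | Yes | No |
| Cluster-set argument | Yes | Yes | No |
| Threshold for $\rho$ | Closed form, too small in general | Given by a matrix equation | Closed form |

Several ingredients are borrowed. The form of the potential, the test against the last increment, and the summation that bounds the potential below are due to Hong [5, Lemmas 3.3–3.5]. Our bound on the constraint violation adapts his Lemma 3.1 to an affine domain. The reduced quadratic appears in [2] as a value function, and Łojasiewicz inequalities under elimination of variables are studied in [9]. The final telescoping argument is that of Attouch and Bolte [8].

This paper contributes the following.

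- A proof of global convergence and of the sublinear rate from two short lemmas (Theorem 1). Its only non-elementary input is the Łojasiewicz inequality [7].
- A closed-form threshold for $\rho$. Without targets it is $\rho>2(1+1/c)d_{\max}^2$, whatever the size and topology of the network.
- A correction to [1]. With its stated constants, the theorem is false for some networks (Proposition 1), so a change of hypothesis is unavoidable. We prove it with those constants whenever there are no targets or the algebraic connectivity is at least $3/(8nN)$, for $N$ sensors in $\mathbb R^n$ (Corollary 1).

### Synopsis

Sections 2 and 3 recall the problem and the algorithm. Section 4 states the convergence theorem, whose complete proof is in Appendices A.1–A.3. Section 5 examines the threshold, with proofs in Appendices A.4 and A.5. Section 6 concludes.

## 2 Problem Formulation

### 2.1 Notation

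For $S\succeq0$ we write $\|z\|_S^2=\langle z,Sz\rangle$. The entrywise absolute value of a matrix $C$ is $|C|$, and its pseudoinverse is $C^\dagger$. The normal cone of a convex set $\mathcal W$ at $w$ is $N_{\mathcal W}(w)$. For any sequence, $\Delta z^t=z^t-z^{t-1}$.

### 2.2 Problem Statement

The sensors form a connected graph on $N\ge2$ vertices. Sensor $i$ has a set $\mathcal N_i$ of $N_i$ neighbors and observes a set $\mathcal M_i$ of $M_i$ of the $M$ targets. Each anchor $l\in\mathcal A$ has a known position $a_l\in\mathbb R^n$. The measured ranges $d_{ij}$ and $r_{ik}$ are nonnegative, and the largest is $d_{\max}$. The problem is

$$
\min_{x,y}\ \frac12\sum_i\Big[\sum_{j\in\mathcal N_i}(\|x_i-x_j\|-d_{ij})^2+\sum_{k\in\mathcal M_i}(\|x_i-y_k\|-r_{ik})^2\Big]
\quad\text{s.t. }x_l=a_l\ \ (l\in\mathcal A). \tag{1}
$$

### 2.3 Problem Reformulation

Following [1], sensor $i$ stores $x_i$, an estimate $y_{ik}$ of each target, and copies $p^\pm_{ij}$, $q^\pm_{ijk}$ for each $j\in\mathcal N_i$. Let $z$ collect all these vectors. With $\chi_{ik}=1$ for $k\in\mathcal M_i$ and $\chi_{ik}=0$ otherwise, define

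$$
\begin{aligned}
Hz&=\big(x_i-p^+_{ij};\ \ \chi_{ik}(x_i-y_{ik})\big),\\
Az&=\big(x_i-p^-_{ij};\ \ y_{ik}-q^-_{ijk};\ \ y_{ik}-q^+_{ijk}\big),\\
\mathcal Z&=\{z:\ x_l=a_l\ (l\in\mathcal A),\ \ p^+_{ij}=p^-_{ji},\ \ q^+_{ijk}=q^-_{jik}\}.
\end{aligned}
$$

The diagonal matrix $D$ multiplies each block of $Hz$ by its measured range, taken as zero for an unobserved target. Thus $\|D\|=d_{\max}$. The variable $w=(v_{ij};u_{ik})$ ranges over a product $\mathcal W$ of closed unit balls, one for each block of $Hz$. Problem (1) becomes

$$
\min_{z\in\mathcal Z,\ w\in\mathcal W}\ G(z,w):=\tfrac12\|Hz\|^2-\langle Dw,Hz\rangle
\quad\text{s.t. }Az=0. \tag{2}
$$

Let $\mathcal T$ be the direction space of the affine set $\mathcal Z$, and let $\Pi$ be the orthogonal projection onto $\mathcal T$. The feasible set $\mathcal F=\{z\in\mathcal Z:Az=0\}$ is nonempty. Its points are the exact copies of the configurations $(x,y)$ admitted in (1).

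A triple $s=(z,w,\lambda)$ with $z\in\mathcal Z$ and $w\in\mathcal W$ is a KKT point of (2) if

$$
\Pi\big(\nabla_zG(z,w)+A^T\lambda\big)=0,\qquad DHz\in N_{\mathcal W}(w),\qquad Az=0. \tag{3}
$$

## 3 The SP-ADMM-JCNL Algorithm

Fix $c,\rho>0$, and put

$$
\mathcal L(z,w,\lambda)=G(z,w)+\langle\lambda,Az\rangle+\tfrac c2\|Az\|^2,
\qquad S=c|A^TA|+|H^TH|.
$$

The matrix $S$ is written $cB^TB$ in [1]. The algorithm is

$$
\begin{aligned}
z^{t+1}&=\arg\min_{z\in\mathcal Z}\ \mathcal L(z,w^t,\lambda^t)+\tfrac12\|z-z^t\|_S^2,\\
w^{t+1}&=\operatorname{proj}_{\mathcal W}\big(w^t+\rho^{-1}DHz^{t+1}\big),\\
\lambda^{t+1}&=\lambda^t+cAz^{t+1}.
\end{aligned} \tag{4}
$$

Its sensor-by-sensor form is derived in [1, Section 3 and Appendix A.1]. There $\lambda^0=0$, but we allow any starting point.

Each nonzero row of $A$ and $H$ is a difference of two coordinates. Hence $S=c|A|^T|A|+|H|^T|H|\succeq0$, and the Hessian

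$$U=H^TH+cA^TA+S$$

of the first subproblem is diagonal and positive definite. Its entries are as follows.

| Block | $x_i$ | $p^-_{ij}$ | $p^+_{ij}$ | $y_{ik}$ | $q^\pm_{ijk}$ |
|---|---|---|---|---|---|
| Entry of $U$ | $2(c+1)N_i+2M_i$ | $2c$ | $2$ | $4cN_i+2\chi_{ik}$ | $2c$ |

For $t\ge1$ we have $z^t\in\mathcal Z$ and $w^t\in\mathcal W$, and the optimality conditions of (4) read

$$
\langle Hz^t-Dw^{t-1},Hh\rangle+\langle S\Delta z^t,h\rangle+\langle\lambda^t,Ah\rangle=0\qquad(h\in\mathcal T), \tag{5}
$$

$$
DHz^t-\rho\Delta w^t\in N_{\mathcal W}(w^t). \tag{6}
$$

## 4 Convergence Analysis

The threshold depends on the network through one constant. Let $K>0$ satisfy

$$
\min_{\hat z\in\mathcal F}\|z-\hat z\|_U^2\le Kc\|Az\|^2\qquad(z\in\mathcal Z). \tag{7}
$$

Such a $K$ exists: after translation by a point of $\mathcal F$, the two sides are positive semidefinite quadratic forms on $\mathcal T$ with the same kernel. Section 5 gives an explicit value.

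Suppose that $\rho>Kd_{\max}^2$, and choose $\kappa>K$ with $\rho>\kappa d_{\max}^2$. For $t\ge1$ write $s^t=(z^t,w^t,\lambda^t)$ and define the potential

$$
\mathcal P^t=\mathcal L(s^t)+\kappa E^t,\qquad
E^t=c\|Az^t\|^2+\|\Delta z^t\|_S^2+\|D\Delta w^t\|^2 .
$$

**Lemma 1 (Descent).** *The sequence $\mathcal P^t$ is bounded below, and there is $\alpha>0$ such that*

$$\mathcal P^t-\mathcal P^{t+1}\ge\alpha\|\Delta s^{t+1}\|^2\qquad(t\ge1).$$

*Proof.* See Appendix A.1.

The variables $\xi=(z,\lambda)$ range over an affine space, with $z\in\mathcal Z$ and $\lambda$ free. Since $\mathcal L$ is quadratic, we can eliminate them and do not need to bound them. Denote the gradient of $\mathcal L$ along this affine space by

$$\zeta(s)=\big(\Pi\nabla_z\mathcal L(s),\ Az\big).$$

**Lemma 2 (Elimination).** *There is a quadratic polynomial $g$ such that, uniformly over all $s=(z,w,\lambda)$ with $z\in\mathcal Z$,*

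$$
\mathcal L(s)=g(w)+O(\|\zeta(s)\|^2),\qquad \nabla g(w)=-DHz+O(\|\zeta(s)\|).
$$

*Proof.* See Appendix A.2.

The rate is measured by the optimality gap of [1],

$$
\mathcal G^t=\big\|z^t-\operatorname{proj}_{\mathcal Z}\big(z^t-\nabla_zG(z^t,w^t)-A^T\lambda^t\big)\big\|^2+\|Az^t\|^2+\|\Delta w^t\|^2 .
$$

The following theorem contains the conclusions of Theorems 1–3 of [1].

**Theorem 1 (Global Convergence).** *Let $c>0$ and $\rho>Kd_{\max}^2$. From any starting point, the iterates of (4) have the following properties.*

1. *The sequence has finite length, $\sum_t\|s^{t+1}-s^t\|<\infty$. It is bounded and converges to a KKT point of (2). In particular, $\Delta s^t\to0$ and $Az^t\to0$.*
2. *The limiting positions $(x^*,y^*)$ form a critical point of (1) in the sense of Clarke.*
3. *The sum $C_0=\sum_{t\ge1}\mathcal G^t$ is finite. Hence $\mathcal G^t\to0$, and the first index $T$ with $\mathcal G^T\le\epsilon$ satisfies $\epsilon(T-1)\le C_0$. Moreover, $\min_{t\le T}\mathcal G^t=o(T^{-2})$.*

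*Proof.* See Appendix A.3.

**Remark 1.** Parts 1 and 3 use only that $\mathcal Z$ is affine, $\mathcal F\neq\emptyset$, $S\succeq0$, $U\succ0$, and $\mathcal W$ is compact, convex and semialgebraic. There may be no anchor, and a target may be unobserved. The proof also applies to the reweighted model of [2], with $\|D\|$ in place of $d_{\max}$.

## 5 Parameter Selection

### 5.1 An Explicit Threshold

Let $\mu>0$ be the algebraic connectivity of the sensor graph, that is, the second smallest eigenvalue of its Laplacian. Write $N_{\max}$, $N_{\min}$ and $N_{\rm sum}$ for the maximum, minimum and sum of the $N_i$, and put $M_{\max}=\max_iM_i$.

**Lemma 3.** *Inequality (7) holds with $K=2+2/c$ if $M=0$. In general it holds with*

$$
K=\max\Big\{2+\frac2c,\ \ 4+\frac{12N_{\max}+2/c}{\mu}\Big\}.
$$

After substitution of the constant $\tilde\tau_{\min}$ used there, the conditions of [1] are

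$$
\begin{gathered}
\kappa_1\ge6(2N_{\max}+M_{\max}+1)\Big(1+\frac1c\Big),\qquad
\kappa_2\ge\frac{(2M+1)\,nN_{\rm sum}(2N_{\max}+1)}{(6M+1)N_{\min}^2+N_{\min}}\,\kappa_1,\\
\rho\ge4d_{\max}^2(\kappa_1+\kappa_2).
\end{gathered} \tag{8}
$$

**Corollary 1.** *If $M=0$ or $nN\mu\ge3/8$, then (8) implies all conclusions of Theorem 1.*

*Proof of Lemma 3 and Corollary 1.* See Appendix A.4.

Every connected graph satisfies $\mu\ge4/(N\cdot\text{diameter})$ [10], so the corollary covers all networks of diameter at most $10n$. It also covers all square grids, for which $\mu=4\sin^2(\pi/(2\sqrt N))\ge4/N$.

### 5.2 Necessity of the Connectivity Term

Conditions (8) do not involve $\mu$. Their derivation uses inequality (B.32) of [1], which bounds the square of one linear functional below by a multiple of the squared norm. That bound fails on the kernel of the functional. The next result shows that no other argument can justify (8) for all networks.

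**Proposition 1.** *Let $n=2$, and let the graph be a cycle on $N\ge3$ vertices, so that $\mu=4\sin^2(\pi/N)$. Suppose that all sensors are anchors at the origin and observe one target, with $r_{i1}=1$ and $d_{ij}=0$. Fix $\sigma>\mu$ and put $\rho=1/(\sigma c)$. For all sufficiently small $c>0$, there is a starting point with $z^0\in\mathcal Z$, $w^0\in\mathcal W$ and $\lambda^0=0$ for which $Az^t\not\to0$. In particular, the iterates do not converge.*

*Proof.* See Appendix A.5.

For this network, (8) allows $\kappa_1=36(1+1/c)$, $\kappa_2=2N\kappa_1$ and any $\rho\ge144(2N+1)(1+1/c)$. Take $N=10^5$ and $\sigma=10^{-8}$. Then $\mu<4\cdot10^{-9}<\sigma$, and $\rho=10^8/c$ satisfies (8) for every $c\le1$. Thus **conditions (8) alone do not imply convergence.**

In this example $nN\mu>7\cdot10^{-4}$, so the constant $3/8$ in Corollary 1 cannot be lowered to $7\cdot10^{-4}$. Moreover, on a cycle with $N\ge6$, Lemma 3 gives $K\sim2/(c\mu)$ as $c\to0$. Proposition 1 rules out every threshold asymptotic to $C/(c\mu)$ with $C<1$.

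**Remark 2.** The sensors need not coincide. Place them at the vertices of a regular $10^5$-gon of circumradius one, with a single anchor, taken as the origin. Put two targets at the center and use exact ranges. Start all sensor variables at zero, the variables of the first target as in Appendix A.5, and those of the second at their negatives. The two targets cancel in every $x_i$-equation of (5), so the sensor variables remain zero and the same recursion results. The value $\rho=10^8/c$ still satisfies (8) for $c\le1$.

## 6 Conclusion

The convergence of SP-ADMM-JCNL follows from two tests of the differenced optimality condition and one Schur complement. Boundedness is a consequence of finite length, and the threshold for $\rho$ comes from the single feasibility constant in (7). When targets are present, that threshold must in general grow like the inverse algebraic connectivity.

## A.1 Proof of Lemma 1

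Fix $t\ge1$ and put

$$a=H\Delta z^{t+1}-D\Delta w^t,\qquad b=\Delta z^{t+1}-\Delta z^t,\qquad R^2=\|a\|^2+\|b\|_S^2 .$$

Subtracting (5) at $t$ from (5) at $t+1$ gives

$$
\langle a,Hh\rangle+\langle Sb,h\rangle+c\langle Az^{t+1},Ah\rangle=0\qquad(h\in\mathcal T).
$$

First take $h=z^{t+1}-\hat z$, with $\hat z$ attaining the minimum in (7). Then $Ah=Az^{t+1}$, and the Cauchy–Schwarz inequality gives $c\|Az^{t+1}\|^2\le R\|h\|_U$. By (7),

$$c\|Az^{t+1}\|^2\le KR^2. \tag{9}$$

Next take $h=2\Delta z^{t+1}$, and apply $2\langle u-v,u\rangle=\|u-v\|^2+\|u\|^2-\|v\|^2$ to each of the three terms. The result is

$$R^2+\|\Delta z^{t+1}\|_U^2+c\|Az^{t+1}\|^2=E^t.$$

Since $S\preceq U$, it follows that

$$E^{t+1}-E^t\le-R^2+d_{\max}^2\|\Delta w^{t+1}\|^2. \tag{10}$$

The three steps of (4) contribute, in order, the three terms of

$$
\mathcal L(s^{t+1})-\mathcal L(s^t)\le-\tfrac12\|\Delta z^{t+1}\|_U^2-\rho\|\Delta w^{t+1}\|^2+c\|Az^{t+1}\|^2. \tag{11}
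$$

Indeed, the first step minimizes a quadratic with Hessian $U$. For the second, test (6) at $t+1$ against $w^t-w^{t+1}$. The third term is $\langle\Delta\lambda^{t+1},Az^{t+1}\rangle$.

Add $\kappa$ times (10) to (11), and use (9):

$$
\mathcal P^t-\mathcal P^{t+1}\ge\tfrac12\|\Delta z^{t+1}\|_U^2+(\rho-\kappa d_{\max}^2)\|\Delta w^{t+1}\|^2+\frac{\kappa-K}{Kc}\|\Delta\lambda^{t+1}\|^2 .
$$

All three coefficients are positive, which gives $\alpha$.

For the lower bound, let $\beta=\frac12\max_{\mathcal W}\|Dw\|^2$, so that $G(z^t,w^t)\ge-\beta$. Also

$$2c\langle\lambda^t,Az^t\rangle=2\langle\lambda^t,\Delta\lambda^t\rangle\ge\|\lambda^t\|^2-\|\lambda^{t-1}\|^2 .$$

Hence $\sum_{t=1}^T(\mathcal P^t+\beta)\ge-\|\lambda^0\|^2/(2c)$ for all $T$. The summands are nonincreasing, so none of them is negative. ∎

## A.2 Proof of Lemma 2

For each $w$, minimizing $G(\cdot,w)$ over $\mathcal F$ is a least-squares problem with linear constraints. It therefore has a solution and a multiplier, which form a point $\xi_w$ at which $\zeta=0$. Let $J$ be the constant Hessian of $\mathcal L$ along the affine space of $\xi$. Then $\zeta=J(\xi-\xi_w)$ lies in the range of $J$. Define

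$$g=\mathcal L-\tfrac12\langle\zeta,J^\dagger\zeta\rangle .$$

This is a quadratic polynomial with $\nabla_\xi g=\zeta-JJ^\dagger\zeta=0$, so it depends on $w$ only. The first estimate is immediate. The second follows by differentiating in $w$, because $\zeta$ is affine and $\nabla_w\mathcal L=-DHz$. ∎

## A.3 Proof of Theorem 1

We use the Łojasiewicz inequality in the following form. For a polynomial $g$ and $\ell\in\mathbb R$, there are $\theta\in[\frac12,1)$ and $C,\varepsilon>0$ such that

$$
|g(w)-\ell|^\theta\le C\operatorname{dist}\big(0,\nabla g(w)+N_{\mathcal W}(w)\big)
\qquad\text{if }w\in\mathcal W,\ |g(w)-\ell|<\varepsilon. \tag{12}
$$

Near a critical point at level $\ell$, this is [7, Theorem 3.1], which covers subanalytic functions that are continuous on a closed domain. Near any other point the distance is bounded away from zero. A finite cover of the compact set $\mathcal W\cap\{g=\ell\}$ gives (12).

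**Part 1.** Put $\delta_t=\|\Delta s^t\|$. By (4) and (5),

$$
\begin{gathered}
\Pi\big(\nabla_zG(z^t,w^t)+A^T\lambda^t\big)=-\Pi\big(H^TD\Delta w^t+S\Delta z^t\big)=O(\delta_t),\\
Az^t=\Delta\lambda^t/c=O(\delta_t).
\end{gathered} \tag{13}
$$

Thus $\zeta(s^t)=O(\delta_t)$ and $E^t=O(\delta_t^2)$. Lemma 2 and (6) now give

$$
\mathcal P^t=g(w^t)+O(\delta_t^2),\qquad
\operatorname{dist}\big(0,\nabla g(w^t)+N_{\mathcal W}(w^t)\big)=O(\delta_t).
$$

By Lemma 1, $\mathcal P^t$ decreases to a limit $\ell$, and $\delta_t\to0$. So $g(w^t)\to\ell$. Let $e_t=\mathcal P^t-\ell\ge0$. Since $2\theta\ge1$, inequality (12) yields, for large $t$,

$$e_t^\theta\le|g(w^t)-\ell|^\theta+O(\delta_t^{2\theta})=O(\delta_t).$$

By Lemma 1 and the concavity of $e\mapsto e^{1-\theta}$, there is a constant $C_1$ with

$$
\delta_{t+1}^2\le\frac{e_t-e_{t+1}}{\alpha}
\le\frac{e_t^\theta\,(e_t^{1-\theta}-e_{t+1}^{1-\theta})}{\alpha(1-\theta)}
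\le C_1\delta_t\,(e_t^{1-\theta}-e_{t+1}^{1-\theta}).
$$

Therefore $2\delta_{t+1}\le\delta_t+C_1(e_t^{1-\theta}-e_{t+1}^{1-\theta})$ for large $t$, and summation gives $\sum_t\delta_t<\infty$. So $s^t$ converges to some $s^*$. Passing to the limit in (13) and (6) gives (3).

**Part 2.** On $\mathcal F$, the objective of (1) equals $\frac12\|Hz\|^2-\psi(z)$ up to a constant, where $\psi(z)=\max_{w\in\mathcal W}\langle Dw,Hz\rangle$ is convex. The second condition in (3) says that $w^*$ attains this maximum at $z^*$, so $H^TDw^*\in\partial\psi(z^*)$. The first implies that $H^THz^*-H^TDw^*$ is orthogonal to $\mathcal T\cap\ker A$, the direction space of $\mathcal F$. Along $\mathcal F$, the gradient of the smooth term is therefore a subgradient of $\psi$. This is Clarke criticality.

**Part 3.** The first term of $\mathcal G^t$ is the squared norm of the first expression in (13). Hence $\mathcal G^t=O(\delta_t^2)$, which is summable by Lemma 1. If $\mathcal G^t>\epsilon$ for all $t<T$, then $\epsilon(T-1)\le C_0$. Finally, Part 1 gives

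$$\tfrac T2\min_{t\le T}\sqrt{\mathcal G^t}\le\sum_{t>T/2}\sqrt{\mathcal G^t}\to0. \qquad ∎$$

## A.4 Proof of Lemma 3 and Corollary 1

Given $z\in\mathcal Z$, let $\hat z\in\mathcal F$ have the same sensor positions, with target $k$ placed at the mean of the $y_{ik}$. Since $p^+_{ji}=p^-_{ij}$, the sensor blocks contribute

$$(2+2/c)\cdot c\sum_{i,j}\|x_i-p^-_{ij}\|^2$$

to $\|z-\hat z\|_U^2$. Here and below, $\sum_{i,j}$ runs over ordered pairs of neighbors.

Fix a target, drop its index, and translate so that $\sum_iy_i=0$. Write $q_{ij}=q^-_{ij}=q^+_{ji}$. The contribution of this target to $\|Az\|^2$ is

$$
e=\sum_{i,j}\big(\|y_i-q_{ij}\|^2+\|y_j-q_{ij}\|^2\big)\ge\frac12\sum_{i,j}\|y_i-y_j\|^2\ge\mu\sum_i\|y_i\|^2 .
$$

Averaging $\|q_{ij}\|^2\le2\|y_l\|^2+2\|y_l-q_{ij}\|^2$ over $l\in\{i,j\}$ gives $\sum_{i,j}\|q_{ij}\|^2\le2N_{\max}\sum_i\|y_i\|^2+e$. So the contribution of this target to $\|z-\hat z\|_U^2$ is at most

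$$
(4cN_{\max}+2)\sum_i\|y_i\|^2+4c\sum_{i,j}\|q_{ij}\|^2\le\Big(4+\frac{12N_{\max}+2/c}{\mu}\Big)ce .
$$

Adding the contributions proves Lemma 3.

Now assume (8). Then $\kappa_1>12N_{\max}+2/c$, which settles the case $M=0$. The bounds

$$N_{\rm sum}\ge NN_{\min},\qquad 2N_{\max}+1\ge2N_{\min},\qquad (6M+1)N_{\min}+1\le3(2M+1)N_{\min}$$

give $\kappa_2\ge\frac23nN\kappa_1$. If $nN\mu\ge3/8$, then $4(\kappa_1+\kappa_2)\ge4\kappa_1+\kappa_1/\mu>K$. In both cases $\rho>Kd_{\max}^2$, and Theorem 1 applies. ∎

## A.5 Proof of Proposition 1

We restrict the iteration to one Fourier mode, and exhibit a bounded area that would grow geometrically if $Az^t\to0$. The area is controlled by a standard invariant-cone estimate. All implied constants depend only on $N$ and $\sigma$.

**Step 1: Reduction.** Identify $\mathbb R^2$ with $\mathbb C$ and drop the target index. Put $\phi=2\pi/N$ and $\gamma=\cos(\phi/2)$, so that $\mu=4(1-\gamma^2)$. Set $x$, $p^\pm$ and $v$ to zero. Let

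$$y_j=Ye^{\mathrm ij\phi},\qquad u_j=-We^{\mathrm ij\phi},$$

and let all four $q$-variables on the edge $\{j,j+1\}$ equal $Qe^{\mathrm i(j+1/2)\phi}$. As $\lambda^0=0$, the multipliers enter (5) through

$$m^t=4c\sum_{l=1}^t(Y^l-\gamma Q^l),\qquad b^t=\sum_{l=1}^t(Q^l-\gamma Y^l).$$

The sensor equations in (5) hold trivially. The equations for $y_j$ and for the pairs $q^-_{ij}=q^+_{ji}$ reduce to

$$
Y^t-W^{t-1}+\Delta Y^t+4c(\Delta Y^t+\gamma\Delta Q^t)+m^t=0,\qquad
\Delta Q^t+\gamma\Delta Y^t+b^t=0 .
$$

Since the $z$-subproblem has a unique solution, (4) preserves this form. With a prime denoting the next iterate, it becomes

$$
\begin{aligned}
(2+8c)Y'&=(1+4c)Y+4c\gamma Q+W-m, &\quad 2Q'&=Q+\gamma Y-b,\\
m'&=m+4c(Y'-\gamma Q'), & b'&=b+Q'-\gamma Y',\\
W'&=\tau\,(W+c\sigma Y'), & \tau&=1/\max\{1,|W+c\sigma Y'|\}.
\end{aligned} \tag{14}
$$

Start from $W^0=1$, $Y^0=\mathrm i$ and $Q^0=m^0=b^0=0$. Because $(1-\gamma^2)Y=(Y-\gamma Q)+\gamma(Q-\gamma Y)$, it suffices to show that $Y^t\not\to0$.

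**Step 2: Uniform bounds.** Put $f=(Y,Q,b)-(W-m)(1,\gamma,0)$ and $X=(W,m,f)\in\mathbb C^5$. From (14),

$$
\begin{aligned}
(Y',Q',b')&=(W-m)(1,\gamma,0)+\Gamma f+O(c)X,\\
m'&=(1-c\mu)m+c\mu W+O(c)f+O(c^2)X,
\end{aligned}
\qquad
\Gamma=\frac12\begin{pmatrix}1&0&0\\ \gamma&1&-1\\0&1&1\end{pmatrix}, \tag{15}
$$

where each $O(\cdot)$ is a real matrix. The eigenvalues of $\Gamma$ are $1/2$ and $(1\pm\mathrm i)/2$. We measure $f$ in a real basis in which $\|\Gamma\|=2^{-1/2}$.

We always have $|W^t|\le1$. Suppose that $|m^l|\le2$ for $l\le t$. For small $c$, the first line of (15) is a contraction in $(Y,Q,b)$ with bounded input, so $(Y,Q,b)=O(1)$ up to time $t+1$. During these steps $1-\tau$, $\Delta W$ and $\Delta m$ are $O(c)$. Hence $f^{l+1}=\Gamma f^l+O(c)$, and $f^l=O(2^{-l/2}+c)$. Iterating the second line of (15) gives $|m^{t+1}|\le1+O(c)\le2$. By induction, these bounds hold for all $t$.

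**Step 3: The area.** By (14), (15) and Step 2, $X^{t+1}=C_tX^t$ with the real matrices

$$
C_t=\begin{pmatrix}\Lambda_t&O(c)\\O(c)&\Gamma+O(c)\end{pmatrix},\qquad
\Lambda_t=\begin{pmatrix}\tau_t&0\\0&1\end{pmatrix}\begin{pmatrix}1+c\sigma&-c\sigma\\c\mu&1-c\mu\end{pmatrix}+O(c^2).
$$

Here $\Lambda_t=I+O(c)$ and $\det\Lambda_t=\tau_t(1+c(\sigma-\mu))+O(c^2)$.

The antisymmetric matrix $\Omega_t=\operatorname{Im}\big(\overline{X^t}(X^t)^T\big)$ satisfies $\Omega_{t+1}=C_t\Omega_tC_t^T$. Its $(1,2)$ entry is the area $V_t=\operatorname{Im}(\overline{W^t}m^t)$, and $|V_t|\le2$. Let $\eta_t$ be the sum of the norms of its upper right $2\times3$ block and its lower right $3\times3$ block. Block multiplication gives, for small $c$,

$$V_{t+1}=(\det\Lambda_t)V_t+O(c\eta_t),\qquad \eta_{t+1}\le\tfrac34\eta_t+O(c|V_t|).$$

When $V_t\ne0$, put $\omega_t=c\eta_t/|V_t|$. Then

$$V_{t+1}/V_t=\tau_t\big(1+c(\sigma-\mu)\big)+O(c^2+\omega_t). \tag{16}$$

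Choose $\varepsilon>0$, independent of $c$, so that for small $c$ the bound $\omega_t\le\varepsilon$ forces $V_{t+1}/V_t\ge5/6$. The same bound then forces

$$\omega_{t+1}\le\tfrac9{10}\omega_t+O(c^2)\le\varepsilon .$$

Consequently, if $\omega_{t_0}\le\varepsilon$ for one $t_0$, then $V_t\ne0$ for all $t\ge t_0$, and $\limsup_t\omega_t=O(c^2)$.

**Step 4: Such a $t_0$ exists.** For fixed $t$, the iterates of (14) are continuous at $c=0$. At $c=0$ we have $W^t=1$, $m^t=0$, $\operatorname{Im}Y^t=2^{-t}$ and $f^t=\Gamma^tf^0$. Along this orbit, therefore, $b^t\to0$ and $\eta_t\to0$.

The definitions of $m^t$ and $b^t$ give $m^t/c=\mu\sum_{l=1}^tY^l-4\gamma b^t$. Hence

$$\lim_{t\to\infty}\ \lim_{c\to0}\ V_t/c=\mu,\qquad \lim_{t\to\infty}\ \lim_{c\to0}\ \omega_t=0.$$

So there is a $t_0$ with $\omega_{t_0}\le\varepsilon$ for all small $c$.

**Step 5: Contradiction.** If $Y^t\to0$, then $\tau_t\to1$. For small $c$, (16) would then give

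$$\liminf_{t\to\infty}V_{t+1}/V_t\ge1+c(\sigma-\mu)-O(c^2)>1 .$$

This is incompatible with $0<|V_t|\le2$ for $t\ge t_0$. Hence $Az^t\not\to0$. Since $\Delta\lambda^t=cAz^t$, the multipliers do not converge. ∎
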